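\documentclass[11pt, notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\dopt}{\operatorname{opt}^{\mathrm{dir}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Lin}{\mathcal L}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of One-Bit Feedback in Online Learning of\\ Real-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning of a real-valued function when the learner is told only whether each guess was too high or too low. Let $\dopt_p(\F,m)$ be the least expected sum of $p^{\text{th}}$ powers of errors that such a learner can guarantee in $m$ trials on the class $\F$. For linear functions of norm at most $1$ on the unit ball of $\R^n$, exact feedback gives total error $1$ for all $p\ge2$. We prove that with one-bit feedback and arbitrarily many trials, the optimal error is $\Theta(\log n/\log\log n)$ for $p=2$ and $\Theta(\log\log n)$ for $p>2$. The best previous upper bound that we know of is $O(\sqrt n)$. For arbitrary classes, we find the worst-case order of $\dopt_p(\F,m)$ from the growth of the sequential fat-shattering dimension at scale $\eps$. It is $\log^*m$ when the dimension is polylogarithmic in $1/\eps$. When the dimension is $O(\eps^{-\alpha})$, it is $\log\log m$ for $\alpha<p$, $\log^2m/\log\log m$ for $\alpha=p$, and $m^{1-p/\alpha}$ for $\alpha>p$. For $\alpha<p$, the rate $\log\log m$ is attained by every convex symmetric class that is not totally bounded. This gives sharp bounds for learning smooth functions on $\R^n$.
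\end{abstract}

\section{Introduction}

Imagine a heating system that must choose a room temperature each day from inputs such as the weather and the season. The occupant has a preferred temperature, which is an unknown function of these inputs. The occupant never names that temperature, and only says that the room is too warm or too cold. The system therefore learns the direction of each error, but it cannot tell a tiny error from a huge one. How much worse off is it than a system that is told the right answer every day?

When the right answer is revealed, this is the model of online learning studied in \cite{fm,kl,gz}. A function $f$ from a known class $\F$ is hidden. In trial $t=1,\ldots,m$, the learner receives an input $x_t$, guesses $\hat y_t$, and is told $f(x_t)$. Its \emph{$p$-error} is $\sum_t|\hat y_t-f(x_t)|^p$. Much of the work on this model concerns the class $\F_q$ of functions on $[0,1]$ with $\|f'\|_q\le1$. The paper \cite{kl} proved that the optimal $p$-error, not counting the first trial, is $1$ for $p,q\ge2$. Geneson and Zhou \cite{gz} found its order in several other ranges and treated functions of several variables, and the paper \cite{xie} showed that it is finite for all $p,q>1$. Unbounded domains were considered in \cite{gsw}, and general classes in \cite{dg,dmm}.

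We investigate the same problem with \emph{directional feedback}, also called contextual search \cite{ps,lps}. After guessing, the learner receives only a bit $b_t\in\{-1,1\}$ with
\[ b_t\,(f(x_t)-\hat y_t)\ge0. \]
The learner may be randomized. The adversary fixes $f$ in advance, but may choose each input, and break ties, based on the earlier trials. Let $\dopt_p(\F,m)$ be the infimum over learners of the worst-case expected $p$-error in $m$ trials. Let $\dopt_p(\F)$ be the same quantity when one learner must handle every number of trials. Throughout, $p\ge1$, every trial counts, $\log$ denotes $\log_2$, and asymptotic bounds are for sufficiently large arguments.

The basic example is the class $\Lin_n$ of functions $x\mapsto\langle u,x\rangle$ on the Euclidean unit ball of $\R^n$, where $\|u\|\le1$. With exact feedback, projecting onto each new constraint gives $p$-error at most $1$ for all $p\ge2$, in every dimension. This fact also underlies the result for $\F_2$ \cite{fm,clw}. With directional feedback, research has focused on $p=1$. The paper \cite{ps} proved that $\dopt_1(\Lin_n)=O(n^4)$, the paper \cite{lps} improved this to $O(n\log n)$, and the paper \cite{cfg} recently obtained the sharp bound $\Theta(\sqrt n)$. Noisy versions were studied in \cite{pps,sak2}. Since single errors are bounded, these results give $\dopt_p(\Lin_n)=O(\sqrt n)$ for $p\ge2$, and we know of no better previous bound. We show that the truth is exponentially smaller, although it is not constant.

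\begin{thm}\label{linear}
Let $k=\min(m,n)$. Then
\[ \dopt_2(\Lin_n,m)=\Theta\left(\frac{\log k}{\log\log k}\right)\qquad\text{and}\qquad \dopt_p(\Lin_n,m)=\Theta(\log\log k)\quad\text{for }p>2, \]
where the constants depend only on $p$. The same bounds hold for $\dopt_p(\Lin_n)$ with $k=n$.
\end{thm}

The learner for $p=2$ computes one matrix exponential per trial, works in any Hilbert space, and tolerates noisy labels.

To describe arbitrary classes, we use the sequential fat-shattering dimension of \cite{rst}. An \emph{$\eps$-tree} for $\F$ is a complete binary tree with a pair $(x,\tau)$ at each internal node and a function from $\F$ at each leaf. The leaves below the left child of a node $(x,\tau)$ must satisfy $f(x)\le\tau$, and those below its right child must satisfy $f(x)\ge\tau+\eps$. Let $\dim_\eps(\F)$ be the largest depth of an $\eps$-tree for $\F$, and set $\dim_\eps(\emptyset)=-1$. Also let $N_\eps(\F)$ be the least number of open sup-norm balls of radius $\eps$ that cover $\F$. The leaves of an $\eps$-tree are $\eps$-separated, so
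\begin{equation}\label{dimcover}
\dim_\eps(\F)\le\log N_{\eps/2}(\F).
\end{equation}

The paper \cite{lps} proved that $\dopt_1(\F)=O(d^2)$ when the covering numbers are at most $\eps^{-d}$, and the paper \cite{mps} studied Lipschitz functions on a cube. Both results rely on finite covering numbers, which exact feedback does not need. Our second theorem assumes only a bound on the dimension, and it is sharp in each case. As usual, $\log^*$ is the iterated logarithm.

\begin{thm}\label{general}
Let $d\ge1$ and $\alpha,\beta>0$, and let $\F$ be a class of $[0,1]$-valued functions with $\dim_\eps(\F)\le D(\eps)$ for all $\eps\in(0,1]$. Then $\dopt_p(\F,m)=O(d\cdot R(m/d))$, where $D$ and $R$ are given by any row of the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
 & D(\eps) & R(x)\\ \hline
\textnormal{(a)} & d\log^\beta(2/\eps) & \log^*x\\
\textnormal{(b)} & d\eps^{-\alpha}\text{ with }\alpha<p & \log\log x\\
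\textnormal{(c)} & d\eps^{-p} & \log^2x/\log\log x\\
\textnormal{(d)} & d\eps^{-\alpha}\text{ with }\alpha>p & x^{1-p/\alpha}
\end{array}
\]
For each row there is a class $\G$, not depending on $m$, with $\dim_\eps(\G)\le14D(\eps)$ and $\dopt_p(\G,m)=\Omega(d\cdot R(m/d))$. The constants depend only on $p$, $\alpha$ and $\beta$.
\end{thm}

With exact feedback, the error is $O(d)$ in rows (a) and (b), and $O(d\log(m/d))$ in row (c); see the remark after Lemma \ref{center}. Randomization is essential in Theorem \ref{general}. Proposition \ref{det} shows that deterministic learners can be forced to have error $\Omega(\log m)$ even when the dimension is bounded.

A central question in \cite{kl,gz,xie} is when the total error is finite. The next theorem gives a necessary condition and a sufficient condition for directional feedback. It also shows that row (b) gives the exact rate for a large family of individual classes. We call $\F$ \emph{symmetric} if $\F=-\F$, and \emph{totally bounded} if $N_\eps(\F)<\infty$ for all $\eps>0$.

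\begin{thm}\label{convex}
Let $\F$ be a uniformly bounded class with $\dim_\eps(\F)=O(\eps^{-\alpha})$ for some $\alpha\in(0,p)$.
\begin{enumerate}
\item If $\F$ is convex and symmetric but not totally bounded, then $\dopt_p(\F,m)=\Theta(\log\log m)$, with constants depending on $\F$ and $p$.
\item If $\sum_{k\ge0}2^{-(p-\alpha)k}\log\log\left(4N_{2^{-k}}(\F)\right)<\infty$, then $\dopt_p(\F)$ is finite.
\end{enumerate}
\end{thm}

Finally, we apply these results to smooth functions. For a positive integer $s$ and a real $q>1$ with $sq>n$, let $\W_{s,q}(\Omega)$ be the class of continuous functions on $\Omega\subseteq\R^n$ whose weak derivatives satisfy $\sum_{|\iota|\le s}\int_\Omega|\partial^\iota f|^q\le1$.

\begin{thm}\label{smooth}
If $p>n/s$, then $\dopt_p(\W_{s,q}([0,1]^n))$ is finite. On the whole space,
\[ \dopt_p(\W_{s,q}(\R^n),m)=\begin{cases}\Theta(m^{1-p/q}) & p<q,\\ \Theta(\log m/\log\log m) & p=q=2,\\ \Theta(\log\log m) & p>q,\end{cases} \]
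where the constants depend on $p,q,s$ and $n$.
\end{thm}

In particular, the $[0,1]$-valued members of $\F_q$ can be learned with finite $p$-error for all $p,q>1$, which is the same range as for exact feedback.

Several tools in our proofs come from earlier work. Guessing on a random side of a central prediction is from \cite{lps}, and searching through doubly exponential scales goes back to \cite{kle}. The matrix exponential update and its trace analysis are from \cite{trw}. Matrix weights were applied to the related problem of inverse optimization in \cite{sak1}, and weights shared among scales appear in \cite{dew}. Weighted copies of a learner that branch on unseen labels were used in \cite{al}, and the trade-off between false alarms and missed events is the theme of apple tasting \cite{hll}. The new step is to let the weights determine how far the guess is placed from the central prediction. The weights then pay for the guesses that turn out to be too far out, and they are multiplied by a large factor when a guess was not far enough.

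Section \ref{s:lower} contains the lower bounds. Section \ref{s:square} proves the upper bound of Theorem \ref{linear} for $p=2$. Section \ref{s:general} treats arbitrary classes and completes the proofs of Theorems \ref{linear}, \ref{general} and \ref{convex}. Section \ref{s:smooth} proves Theorem \ref{smooth}, and Section \ref{s:open} lists open problems.

\section{Lower bounds for $\dopt_p(\F,m)$}\label{s:lower}

The adversary hides a few large values among many smaller ones. A learner that raises its guesses slowly errs many times on the large values, and a learner that raises them quickly overshoots the small ones.

\subsection{A reduction to searching for one number}

A \emph{strategy of length $T$} is a deterministic rule that makes $T$ guesses at a fixed real number, with directional feedback after each guess. In this section, ties are answered with $1$. Let $\ell(a)$ be the $p$-error of the strategy when the number is $a$, and let $z_1,\ldots,z_T$ be its guesses when every answer is $1$.

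\begin{lem}\label{ladder}
Let $a>0$ and $b\ge2a$. If every $z_t$ is at most $a/2$, then $\ell(a)\ge T(a/2)^p$. If some $z_t$ exceeds $a/2$ but none lies in $(a/2,b]$, then $\ell(a)\ge(b/2)^p$.
\end{lem}

\begin{proof}
When the number is $a$, the strategy guesses $z_1,z_2,\ldots$ up to and including the first $z_t$ that exceeds $a/2$. In the first case all $T$ errors are at least $a/2$. In the second case that guess has error at least $b-a\ge b/2$.
\end{proof}

Fix reals $1=a_0>a_1>\cdots$ tending to $0$, and reals $\nu_0\ge1$ and $\nu_j\ge2\nu_{j-1}$. Let $\G$ be the class of finitely supported functions $g:\mathbb Z^+\to\{0,a_0,a_1,\ldots\}$ such that, for every $j$, at most $7\nu_j$ inputs $i$ have $g(i)\ge a_j$.

\begin{lem}\label{gdim}
If $\eps\in(0,1]$ and $j$ is the largest index with $a_j\ge\eps$, then $\dim_\eps(\G)\le14\nu_j$.
\end{lem}

\begin{proof}
In an $\eps$-tree, follow right children to a leaf $g$. Suppose that the input $i$ appears at $r$ nodes of this path. Let $v_l$ be the value at $i$ of some leaf below the left child of the $l^{\text{th}}$ such node, and let $v_{r+1}=g(i)$. Then $v_{l+1}\ge v_l+\eps$, so $v_2,\ldots,v_{r+1}$ are $r$ distinct members of $\{a_0,\ldots,a_j\}$, each at most $g(i)$. Summing over $i$, the depth is at most $\sum_{l\le j}|\{i:g(i)\ge a_l\}|\le14\nu_j$.
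\end{proof}

Functions $\varphi_1,\ldots,\varphi_N$ form a \emph{triangular system of height $\gamma>0$} if there are inputs $x_1,\ldots,x_N$ with $\varphi_i(x_i)=\gamma$ and $\varphi_i(x_l)=0$ for $l<i$.

\begin{lem}\label{embed}
Let $\varphi_1,\ldots,\varphi_N$ be a triangular system of height $\gamma$ such that $\sum_{i\le N}g(i)\varphi_i\in\F$ for all $g\in\G$. If $N\ge2\nu_K$ and $m\ge NT$, then
\[ \dopt_p(\F,m)\ge\frac{\gamma^p}{2}\inf\sum_{j=0}^K\nu_j\ell(a_j), \]
where the infimum is over strategies of length $T$.
\end{lem}

\begin{proof}
Let $A_1,\ldots,A_N$ be independent, each equal to $a_j$ with probability $\nu_j/N$ for $j\le K$, and equal to $0$ otherwise. Let $E_i$ be the event that, for every $j\le K$, at most $6\nu_j$ of $A_1,\ldots,A_{i-1}$ are at least $a_j$. The $j^{\text{th}}$ count has mean and variance at most $2\nu_j$. By Chebyshev's inequality, $E_i$ fails with probability at most $\sum_j1/(8\nu_j)\le1/4$.

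Set $g(i)=A_i$ if $i\le N$ and $E_i$ holds, and $g(i)=0$ otherwise. The events $E_i$ are decreasing and $6\nu_j+1\le7\nu_j$, so $g\in\G$. The adversary uses $f=\sum_ig(i)\varphi_i$. It presents $x_1$ for $T$ trials, then $x_2$ for $T$ trials, and so on.

Condition on the learner's random choices and on values of $A_1,\ldots,A_{i-1}$ for which $E_i$ holds. This determines all feedback before $x_i$ is presented, and $f(x_i)$ is a known constant plus $\gamma A_i$. After shifting and scaling, the learner's guesses at $x_i$ form a strategy of length $T$ for $A_i$. Their expected $p$-error is therefore at least $\gamma^pN^{-1}\inf\sum_j\nu_j\ell(a_j)$. Summing over $i$ gives the result.
\end{proof}

\begin{lem}\label{chain}
Let $d\ge1$. Suppose that $\nu_0=d$, and that $a_j\le a_{j-1}/4$ and $\nu_j=2dj\,a_{j-1}^{-p}$ for all $j\ge1$. Then every strategy of length $T$ satisfies $\sum_{j=0}^{2T}\nu_j\ell(a_j)\ge4^{-p}dT$.
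\end{lem}

\begin{proof}
If every $z_t$ is at most $1/2$, then $\nu_0\ell(a_0)\ge2^{-p}dT$ by Lemma \ref{ladder}. Otherwise, one of the $T$ disjoint intervals $(a_j/2,a_{j-1}/2]$ with $T<j\le2T$ contains no $z_t$. For this $j$, Lemma \ref{ladder} gives $\nu_j\ell(a_j)\ge\nu_j(a_{j-1}/4)^p\ge4^{-p}dT$.
\end{proof}

The numbers $\nu_j$ in Lemma \ref{chain} satisfy $\nu_j\ge2\nu_{j-1}$, so they can be used to define $\G$.

\subsection{Lower bounds for convex classes}

\begin{thm}\label{trilower}
Let $\F$ be convex and symmetric, let $\varphi_1,\ldots,\varphi_n\in\F$ be a triangular system of height $\gamma$, and let $k=\min(m,n)$. Then $\dopt_p(\F,m)=\Omega(\gamma^p\log\log k)$. If in addition $\sum_iu_i\varphi_i\in\F$ whenever $\sum_iu_i^2\le1$, then $\dopt_2(\F,m)=\Omega(\gamma^2\log k/\log\log k)$.
\end{thm}

\begin{proof}
We use Lemmas \ref{embed} and \ref{chain} with $d=1$, $K=2T$ and $N=\lceil2\nu_{2T}\rceil$, where $T$ is as large as possible subject to $NT\le k$.

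For the first bound, let $a_j=4^{-j}a_{j-1}^p$. Every $g\in\G$ has $\sum_ig(i)\le7\sum_j\nu_ja_j=7(1+\sum_{j\ge1}2j4^{-j})\le14$, so Lemma \ref{embed} applies to the functions $\varphi_i/14$. Since $\log\nu_j=2^{O(j)}$, we have $T=\Omega(\log\log k)$.

For the second bound, let $p=2$ and $a_j=a_{j-1}/(4j^2)$. Every $g\in\G$ has $\sum_ig(i)^2\le7(1+\sum_{j\ge1}1/(8j^3))\le9$, so Lemma \ref{embed} applies to the functions $\varphi_i/3$. Since $\log\nu_j=O(j\log j)$, we have $T=\Omega(\log k/\log\log k)$.
\end{proof}

Taking the $\varphi_i$ to be the coordinate functions proves the lower bounds in Theorem \ref{linear}. The next corollary is the lower bound in Theorem \ref{convex}.

\begin{cor}\label{noncompact}
If $\F$ is uniformly bounded, convex and symmetric, but not totally bounded, then $\dopt_p(\F,m)=\Omega(\log\log m)$.
\end{cor}

\begin{proof}
After scaling, assume that $|f|\le1$ for all $f\in\F$. For some $\gamma\in(0,1)$, the class contains an infinite set $S$ whose members have pairwise sup-distance greater than $8\gamma$. It suffices to extend any triangular system $\varphi_1,\ldots,\varphi_{i-1}\in\F$ of height $\gamma$ by one more member of $\F$.

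Let $\pi(f)=(f(x_1),\ldots,f(x_{i-1}))$. The set $\pi(\F)$ is convex and symmetric, so it contains a neighborhood of $0$ in its linear span. It is also bounded, so there are distinct $g,g'\in S$ with $\pi(g-g')$ as small as we like. Hence we can choose them so that $\psi=(g-g')/2\in\F$ satisfies $\pi(\psi)=\gamma\pi(\chi)$ for some $\chi\in\F$. The function $\varphi=(\psi-\gamma\chi)/2$ lies in $\F$, vanishes at $x_1,\ldots,x_{i-1}$, and has sup-norm greater than $\gamma$. Choose $x_i$ with $|\varphi(x_i)|\ge\gamma$, and let $\varphi_i=\gamma\varphi/\varphi(x_i)$.
\end{proof}

\subsection{Lower bounds in terms of the dimension}

\begin{thm}\label{genlower}
For each row of Theorem \ref{general}, there is a class $\G$ with $\dim_\eps(\G)\le14D(\eps)$ and $\dopt_p(\G,m)=\Omega(d\cdot R(m/d))$.
\end{thm}

\begin{proof}
In each case we choose $\nu_j\le D(a_j)$, so the dimension bound follows from Lemma \ref{gdim}. Lemma \ref{embed} applies to $\G$ with $\gamma=1$, where $\varphi_i$ is the indicator function of $i$. Write $L=\log(m/d)$.

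For rows (a) and (b), define $\nu_j$ as in Lemma \ref{chain}, and let $a_j$ be the largest number at most $a_{j-1}/4$ with $D(a_j)\ge\nu_j$. Put $r_j=\nu_j/d$. For $j\ge1$ we have $r_j\ge2j$ and $r_j\ge1/a_{j-1}$. Hence there is a constant $C$ with $r_{j+1}\le\exp(r_j^C)$ in row (a) and $r_{j+1}\le r_j^C$ in row (b). Lemmas \ref{embed} and \ref{chain} give error $\Omega(dT)$ whenever $3r_{2T}^2\le m/d$. This allows $T=\Omega(\log^*(m/d))$ in row (a) and $T=\Omega(\log\log(m/d))$ in row (b).

For row (c), let $a_j=2^{-j}$, $\nu_j=d2^{pj}$, $K=\lfloor L/(2p)\rfloor$ and $T=\lfloor K/(4\log K)\rfloor$. Then $\lceil2\nu_K\rceil T\le m$ for large $L$. Each $z_t$ lies in at most $2\log K$ of the intervals $(a_j/2,Ka_j]$, so at least $K/2$ of those with $j\le K$ contain no $z_t$. For each such $j$, Lemma \ref{ladder} gives $\ell(a_j)\ge\min(T,K^p)(a_j/2)^p$, and so $\nu_j\ell(a_j)\ge2^{-p}dT$. By Lemma \ref{embed}, the error is $\Omega(dKT)=\Omega(dL^2/\log L)$.

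For row (d), let $a_j=2^{-j}$ and $\nu_j=d2^{\alpha j}$, and take $K=\lceil L/\alpha\rceil$, so that $\nu_K\ge m$. The adversary presents $m$ distinct inputs whose values are independent and uniform in $\{0,a_K\}$. The expected $p$-error is at least $m(a_K/2)^p=\Omega(d(m/d)^{1-p/\alpha})$.
\end{proof}

\section{A sharp upper bound for linear functions when $p=2$}\label{s:square}

Both of our main algorithms compute a \emph{center} $c_t$, draw a fresh uniform sign $\sigma_t\in\{-1,1\}$, and guess $\hat y_t=c_t+\sigma_th_t$ for some \emph{offset} $h_t\ge0$. We call trial $t$ a \emph{surprise} if $b_t=\sigma_t$. If $y_t$ denotes the correct label, then $\sigma_t(y_t-c_t)\ge h_t$ in a surprise, and $\sigma_t(y_t-c_t)\le h_t$ otherwise.

In this section we allow noise. The adversary chooses any real label $y_t$ together with $x_t$, before the guess is made, and the feedback satisfies $b_t(y_t-\hat y_t)\ge0$.

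Fix a parameter $B\ge e^3$. The algorithm keeps a vector $w_t$ in the unit ball of $\R^n$ and a symmetric $(n+1)\times(n+1)$ matrix $A_t$, starting from $w_1=0$ and $A_1=0$. In trial $t$, it sets
\[ c_t=\langle w_t,x_t\rangle,\qquad z_t=\frac{(x_t,-c_t)}{\sqrt2},\qquad W_t=\frac{\exp(A_t)}{n+1},\qquad h_t=\sqrt{z_t^\top W_tz_t}. \]
After a surprise, it lets $w_{t+1}$ be the projection of $w_t+\sigma_th_tx_t$ onto the unit ball, and sets $a_t=\ln B$. Otherwise it sets $w_{t+1}=w_t$ and $a_t=-1$. In both cases, $A_{t+1}=A_t+a_tz_tz_t^\top$.

For the analysis, fix $u$ with $\|u\|\le1$, and write
\[ e_t=\langle u,x_t\rangle-c_t,\qquad \xi_t=y_t-\langle u,x_t\rangle,\qquad \Xi=\sum_{t=1}^m\xi_t^2,\qquad H=B(2+4\Xi). \]

\begin{lem}\label{trace}
On every run, $\tr W_{m+1}+\frac12\sum_{t=1}^mh_t^2\le H$.
\end{lem}

\begin{proof}
In a surprise we have $\sigma_te_t\ge h_t-|\xi_t|$, so
\[ \|w_{t+1}-u\|^2-\|w_t-u\|^2\le-2h_t\sigma_te_t+h_t^2\le-h_t^2+2h_t|\xi_t|\le-\tfrac12h_t^2+2\xi_t^2. \]
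Thus the sum of $h_t^2$ over all surprises is at most $2+4\Xi$.

By convexity, $e^{as}\le1+(e^a-1)s$ for all real $a$ and $s\in[0,1]$. Since $\|z_t\|\le1$, this gives $\exp(a_tz_tz_t^\top)\preceq I+(e^{a_t}-1)z_tz_t^\top$. The Golden--Thompson inequality states that $\tr\exp(X+Y)\le\tr(\exp X\exp Y)$ for symmetric $X$ and $Y$. Hence
\[ \tr W_{t+1}\le\tr W_t+(e^{a_t}-1)h_t^2. \]
So $\tr W_{t+1}-\tr W_t+\frac12h_t^2$ is at most $(B-\frac12)h_t^2$ in a surprise, and at most $0$ otherwise. Summing over $t$ and using $\tr W_1=1$ gives the bound $1+(B-\frac12)(2+4\Xi)\le H$.
\end{proof}

\begin{thm}\label{square}
For every $B\ge e^3$ and every $u$ with $\|u\|\le1$, the algorithm satisfies
\[ \E\sum_{t=1}^m(\hat y_t-y_t)^2=O\left(\frac{\log(n+1)}{\log B}+B+B\,\E\sum_{t=1}^m(y_t-\langle u,x_t\rangle)^2\right), \]
with an absolute constant.
\end{thm}

\begin{proof}
We may assume that $\E\,\Xi<\infty$. By Lemma \ref{trace}, the largest eigenvalue of $A_{m+1}$ is at most $\ln((n+1)H)\le\ln(n+1)+H$. The vector $\bar u=(u,1)$ has $\|\bar u\|^2\le2$ and $\langle\bar u,z_t\rangle=e_t/\sqrt2$. Therefore, on every run,
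\begin{equation}\label{quad}
\sum_{t=1}^ma_te_t^2=2\,\bar u^\top A_{m+1}\bar u\le4\ln(n+1)+4H.
\end{equation}

Call trial $t$ \emph{far} if $|y_t-c_t|>h_t$, and \emph{near} otherwise. A near trial has $e_t^2\le2h_t^2+2\xi_t^2$, so the sum of $e_t^2$ over near trials is at most $5H$ by Lemma \ref{trace}.

The number $e_t$, and whether trial $t$ is far, are determined before $\sigma_t$ is drawn. A far trial is a surprise for exactly one of the two values of $\sigma_t$, so its $a_t$ has conditional expectation $(\ln B-1)/2\ge1$. Near trials have $a_t\ge-1$. Taking expectations in (\ref{quad}) gives
\[ \frac{\ln B-1}{2}\;\E\sum_{t\text{ far}}e_t^2\le4\ln(n+1)+9\,\E H. \]
The theorem follows, since $(\hat y_t-y_t)^2\le3(h_t^2+e_t^2+\xi_t^2)$.
\end{proof}

With $B=e^3$, the expected squared error is $O(\log n+\E\,\Xi)$. Up to constant factors, this is the exact-feedback bound of \cite{clw} plus $\log n$. Without noise, a larger $B$ is better.

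\begin{cor}\label{hilbert}
We have $\dopt_2(\Lin_n)=O(\log n/\log\log n)$. For linear functions of norm at most $1$ on the unit ball of any real Hilbert space, the optimal expected squared error in $m$ trials is $O(\log m/\log\log m)$.
\end{cor}

\begin{proof}
For the first claim, take $B=\max(e^3,\sqrt{\log n})$. For the second, apply the Gram--Schmidt process to the inputs as they arrive, and run the algorithm on their coordinates in $\R^m$. The coordinate vector of $u$ has norm at most $1$ and gives the same inner products with the inputs. It may depend on the run, but it is used only in Lemma \ref{trace} and (\ref{quad}), which hold on every run. The number $e_t$ is still determined before $\sigma_t$ is drawn.
\end{proof}

Together with Theorem \ref{trilower}, this proves Theorem \ref{linear} for $p=2$.

\section{A generalization to arbitrary classes}\label{s:general}

In this section, $\F$ is a nonempty class of $[0,1]$-valued functions with finite dimension at every scale. Uniformly bounded classes reduce to this case by an affine change of the labels. For $V\subseteq\F$ and $k\ge0$, define
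\[ \Phi_k(V)=\sum_{i=0}^k\dim_{2^{-i-1}}(V). \]
Fix a nondecreasing sequence of reals $D_k\ge\max(1,\Phi_k(\F))$.

\subsection{Choosing the center}

The first lemma is a version of the standard optimal algorithm of \cite{lit} that works at all scales at once. A different rule of this kind appears in \cite{dg}.

\begin{lem}\label{center}
For every nonempty $V\subseteq\F$ and every input $x$, there is a number $c=c(V,x)\in[0,1]$ such that, for all $k\ge0$ and $\sigma\in\{-1,1\}$,
\[ \Phi_k\left(\{g\in V:\sigma(g(x)-c)\ge2^{-k}\}\right)\le\Phi_k(V)-1. \]
\end{lem}

\begin{proof}
Call $U\subseteq V$ \emph{$k$-full} if $\Phi_k(U)=\Phi_k(V)$. This means that $U$ and $V$ have the same dimension at each of the scales $2^{-1},\ldots,2^{-k-1}$. Let $u_k$ be the supremum of the $\tau$ for which $\{g\in V:g(x)\ge\tau\}$ is $k$-full, and let $l_k$ be the infimum of the $\tau$ for which $\{g\in V:g(x)\le\tau\}$ is $k$-full. Both lie in $[0,1]$, the sequence $u_k$ is nonincreasing, and the sequence $l_k$ is nondecreasing.

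We have $u_k-l_k\le2^{-k-1}$. Otherwise, two $k$-full sets would be separated at $x$ by $2^{-k-1}$, and joining their deepest trees would give a deeper $2^{-k-1}$-tree for $V$. For any $i$ and $k$, setting $r=\min(i,k)$ gives $u_k-l_i\le u_r-l_r\le2^{-k-1}+2^{-i-1}$. So $c=\sup_k(u_k-2^{-k-1})\in[0,1]$ satisfies $c+2^{-k}>u_k$ and $c-2^{-k}<l_k$ for every $k$. Thus the sets in the statement are not $k$-full.
\end{proof}

With exact feedback, a learner can guess $c(V,x_t)$, where $V$ is the set of consistent functions. It then makes at most $D_k$ errors of size at least $2^{-k}$, for every $k$. This gives the exact-feedback bounds quoted after Theorem \ref{general}.

\subsection{Choosing the offset}

A small offset is cheap, but a surprise at a small offset does not reveal whether the center was badly wrong. The algorithm decides when to use a larger offset with the help of \emph{bettors}, each of which holds a theory about which past surprises were large errors. It has the following parameters.
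\begin{itemize}
\item A finite or infinite sequence of integers $0=k_0<k_1<\cdots$. The indices $j$ are called \emph{levels}, and level $j$ has offset $\theta_j=2^{-k_j}$.
\item A partition of the positive levels into finite sets called \emph{pools}, with a multiplier $B_P>1$ for each pool $P$. We write $P(j)$ for the pool containing $j$, and $K_P=\max_{j\in P}k_j$.
\item A \emph{default level} $J_t\ge1$ for each trial. It may depend on the past, on $x_t$, and on $\sigma_t$.
\end{itemize}

Each bettor belongs to one pool and has a fixed \emph{scale} $k$, a set $U\subseteq\F$, and a positive \emph{wealth}. A bettor whose set is empty is deleted. At the start, each pool $P$ has one bettor of each scale $0\le k<K_P$, with set $\F$ and wealth $K_P^{-3}$. The total initial wealth is at most $\sum_{K\ge1}K^{-2}<2$. The algorithm also keeps a set $V$, initially $\F$. Trial $t$ runs as follows.

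\begin{enumerate}
\item Set $c_t=c(V,x_t)$ and draw $\sigma_t$. A bettor with scale $k$ and set $U$ \emph{objects} if
\[ \sigma_t(c(U,x_t)-c_t)\ge2\cdot2^{-k}. \]
For $j\ge1$, let $O_j$ be the set of objecting bettors in $P(j)$ with scale $k\le k_{j-1}$.

\item Let $j_t$ be the least level $j<J_t$ for which $O_{j+1}$ has total wealth at least $\theta_j^p$. If there is none, let $j_t=J_t$. Write $j=j_t$, and guess $c_t+\sigma_th_t$ with $h_t=\theta_j$.

\item If there is no surprise and $j<J_t$, \emph{fine} each bettor in $O_{j+1}$: halve its wealth and replace its set by $\{g\in U:\sigma_t(c(U,x_t)-g(x_t))\ge2^{-k}\}$.

\item If there is a surprise, replace $V$ by $\{g\in V:\sigma_t(g(x_t)-c_t)\ge\theta_j\}$. If also $j\ge1$, let $P=P(j)$. \emph{Reward} each bettor in $O_j$ by multiplying its wealth by $B_P$. Every other bettor in $P$ \emph{splits}: it keeps its set $U$, and gives a fraction $\rho=D_k/(2D_{K_P})$ of its wealth to a new bettor in $P$ with the same scale $k$ and the set $\{g\in U:\sigma_t(g(x_t)-c(U,x_t))\ge2^{-k}\}$.
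\end{enumerate}

Let $f$ be the hidden function, and let $r_t=\sigma_t(f(x_t)-c_t)$. Call trial $t$ a \emph{$k$-miss} if
\[ j_t\ge1,\qquad k\le k_{j_t-1},\qquad\text{and}\qquad r_t\ge3\cdot2^{-k}. \]
Let $M_k$ be the number of $k$-misses. Let $\Delta$ be the sum of $h_t^p$ over the trials that have $j_t=J_t$ and are not surprises. Finally, define
\[ Q=\sum_{j\ge1}B_{P(j)}D_{k_j}\theta_{j-1}^p, \]
and note that $Q\ge D_0\ge1$.

\begin{lem}\label{cost}
The expected $p$-error of the algorithm is $O\left(Q+\E\Delta+\sum_{k\ge0}2^{-pk}\,\E M_k\right)$, with a constant depending only on $p$.
\end{lem}

\begin{proof}
The set $V$ always contains $f$. By Lemma \ref{center}, each surprise at a level at most $j$ decreases $\Phi_{k_j}(V)$, so
\begin{equation}\label{surprises}
\text{at most $D_{k_j}$ surprises have level at most $j$.}
\end{equation}
Hence the sum of $h_t^p$ over all surprises is at most $D_0+Q\le2Q$.

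If $j_t=j\ge1$, then $O_j$ has wealth less than $\theta_{j-1}^p$, since level $j-1$ was not chosen in step 2. By (\ref{surprises}), all rewards together add at most $Q$ to the total wealth. Splitting adds nothing, and each use of step 3 removes at least $h_t^p/2$. So the sum of $h_t^p$ over the trials that use step 3 is at most $2(2+Q)$. Altogether, $\sum_th_t^p\le\Delta+8Q$.

Next we bound $\sum_t\max(r_t,0)^p$. If trial $t$ is not a surprise, or if $j_t=0$, then $r_t\le h_t$. The surprises with $j_t\ge1$ and $r_t<3\theta_{j_t-1}$ contribute at most $3^pQ$ by (\ref{surprises}). In any other trial, let $k\ge0$ be least with $r_t\ge3\cdot2^{-k}$. Then the trial is a $k$-miss, and $r_t<6\cdot2^{-k}$ because $r_t\le1$ forces $k\ge1$. Thus
\[ \sum_t\max(r_t,0)^p\le\Delta+(8+3^p)Q+6^p\sum_k2^{-pk}M_k. \]
Since $\sigma_t$ is independent of $f(x_t)-c_t$, we have $\E|f(x_t)-c_t|^p=2\,\E\max(r_t,0)^p$. The lemma follows from $|\hat y_t-f(x_t)|\le h_t+|f(x_t)-c_t|$.
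\end{proof}

The key point is that each pool allows only a few misses.

\begin{lem}\label{misses}
Let $P$ be a pool and $K=K_P$. No $k$-miss with $k\ge K$ has its level in $P$. For $k<K$, the number of $k$-misses with level in $P$ is at most
\[ 2D_k+\frac{3\log K+D_k\log(4D_K/D_k)}{\log B_P}. \]
\end{lem}

\begin{proof}
The first claim holds because $k_{j-1}<K$ for $j\in P$. For the second, we follow one bettor of scale $k$ in $P$, starting with the initial one. When it splits during a $k$-miss, we \emph{move} to the new bettor. At every other split we stay with the old one.

We claim that the set $U$ of the followed bettor always contains $f$. Suppose that it is fined in a trial of level $j$. Then it objected and $r_t\le\theta_j\le2^{-k}$, so $\sigma_t(c(U,x_t)-f(x_t))\ge2^{-k}$, and $f$ stays in its set. Now consider a $k$-miss with level $j\in P$. This trial is a surprise, since $r_t\ge3\cdot2^{-k}>\theta_j$. If the bettor objects, then it lies in $O_j$ and is rewarded. If not, then it splits and $\sigma_t(f(x_t)-c(U,x_t))>2^{-k}$, so $f$ lies in the set of the new bettor. This proves the claim. It also shows that every $k$-miss with level in $P$ causes a reward or a move.

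Each fine and each move decreases $\Phi_k(U)$ by Lemma \ref{center}, so there are at most $D_k$ of them in total. Each multiplies the followed wealth by at least $\rho=D_k/(2D_K)\le1/2$. By (\ref{surprises}), there are at most $D_K$ splits at which we stay. Together these multiply the wealth by at least $(1-\rho)^{D_K}\ge4^{-\rho D_K}=2^{-D_k}$.

Suppose that the followed bettor is rewarded $b\ge1$ times. Just before the last reward, at some level $j$, its wealth is less than $\theta_{j-1}^p\le1$. Hence
\[ K^{-3}(\rho/2)^{D_k}B_P^{\,b-1}\le1. \]
Solving for $b$ and adding the at most $D_k$ moves gives the result.
\end{proof}

\subsection{Sharp bounds in terms of the dimension}

\begin{thm}\label{genupper}
In each row of Theorem \ref{general}, we have $\dopt_p(\F,m)=O(d\cdot R(m/d))$. In rows \textnormal{(a)} and \textnormal{(b)}, the learner does not need to know $m$.
\end{thm}

\begin{proof}
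We choose parameters and apply Lemmas \ref{cost} and \ref{misses}. Take $D_k=d(k+2)^{\beta+1}$ in row (a). In the other rows take $D_k=Cd2^{\alpha k}$ for a suitable constant $C$, with $\alpha=p$ in row (c). Write $L=\log(m/d)$.

\emph{Rows (a) and (b).} Each level $j\ge1$ forms its own pool, with multiplier $B_j$. In row (a), let
\[ k_j=k_{j-1}+\left\lfloor2^{k_{j-1}/(2\beta+4)}\right\rfloor\qquad\text{and}\qquad B_j=k_j+2. \]
Then $B_jD_{k_j}=O(d2^{k_{j-1}/2})$, so $Q=O(d)$. In row (b), put $\eta=(p-\alpha)/3$ and $\lambda=p/(\alpha+2\eta)>1$, and let
\[ k_j=\lfloor\lambda k_{j-1}\rfloor+1\qquad\text{and}\qquad B_j=2^{\eta k_j}. \]
Then $pk_{j-1}\ge(\alpha+2\eta)(k_j-1)$, so the $j^{\text{th}}$ term of $Q$ is $O(d2^{-\eta k_j})$, and again $Q=O(d)$.

In both rows, let $J_t$ be the least $j\ge1$ with $\theta_j\le(d/t)^2$. Then $\Delta\le\sum_t\min(1,(d/t)^2)=O(d)$. Both $\log k_j$ and $\log(4D_{k_j}/D_k)$ are $O(\log B_j)$, so each level has $O(D_k)$ $k$-misses. Thus $M_k=O(J_mD_k)$. Since $\sum_k2^{-pk}D_k=O(d)$, the expected $p$-error is $O(dJ_m)$. In row (a), we have $k_{j+2}\ge2^{k_j}$ for all large $j$, so $J_m=O(\log^*(m/d))$. In row (b), we have $k_j\ge\lambda^{j-1}$, so $J_m=O(\log L)$.

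\emph{Row (c).} Let $w=\lceil(\log L)/(2p)\rceil$, $J=\lceil L/(pw)\rceil$, and $k_j=jw$ for $j\le J$. Use the single pool $\{1,\ldots,J\}$ with multiplier $\sqrt L$, and let $J_t=J$ for all $t$. Then $\Delta\le m\theta_J^p\le d$ and $Q=O(dJ\sqrt L\,2^{pw})=O(dL^2/\log L)$. There are $O(L)$ scales $k<k_J$, and each has $2^{-pk}M_k=O(dL/\log L)$. The total is $O(dL^2/\log L)$.

\emph{Row (d).} Let $J=\lceil L/\alpha\rceil$ and $k_j=j$ for $j\le J$. Use the single pool $\{1,\ldots,J\}$ with multiplier $2$, and let $J_t=J$ for all $t$. Both $\Delta$ and $Q$ are $O(d2^{(\alpha-p)J})$. For $k<J$ we have $M_k=O(D_k(J-k)+\log J)$, so $\sum_k2^{-pk}M_k=O(d2^{(\alpha-p)J})$ as well. This is $O(d(m/d)^{1-p/\alpha})$.
\end{proof}

Theorems \ref{genlower} and \ref{genupper} prove Theorem \ref{general}. Row (b) and Corollary \ref{noncompact} prove the first part of Theorem \ref{convex}.

\subsection{Bounds that do not depend on the number of trials}

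The next result gives the second part of Theorem \ref{convex}.

\begin{thm}\label{finite}
If $\dim_\eps(\F)\le d\eps^{-\alpha}$ for all $\eps\in(0,1]$, where $d\ge1$ and $0<\alpha<p$, then
\[ \dopt_p(\F)=O\Big(d\sum_{k\ge0}2^{-(p-\alpha)k}\log\log\big(4N_{2^{-k}}(\F)\big)\Big). \]
\end{thm}

\begin{proof}
Assume that the sum is finite. Let $S_k$ be the set of centers of a smallest cover of $\F$ by open balls of radius $2^{-k}$, and choose $g_k\in S_k$ with $\|g_k-f\|_\infty<2^{-k}$. We use the parameters of row (b) and change only the default levels. Let $I_k$ be the least $j\ge1$ with $\theta_j\le2^{-k}/|S_k|$. In trial $t$, each $g\in S_k$ that has not been discarded \emph{requests} level $I_k$ if $\sigma_t(g(x_t)-c_t)\ge2\cdot2^{-k}$. Let $J_t$ be the minimum of the old default level and all requested levels.

If trial $t$ counts toward $\Delta$ and level $J_t$ was requested, we discard one $g\in S_k$ that requested it. These trials add at most $\sum_k|S_k|\theta_{I_k}^p\le2$ to $\Delta$, so still $\Delta=O(d)$. The discarded function has $\sigma_t(g(x_t)-f(x_t))\ge2\cdot2^{-k}-\theta_{I_k}\ge2^{-k}$, so $g_k$ is never discarded from $S_k$.

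In every $k$-miss, $g_k$ requests level $I_k$, so $j_t\le I_k$. Hence $M_k=O(I_kD_k)$ by Lemma \ref{misses}. Since $I_k=O(\log(k+2)+\log\log(4|S_k|))$, the result follows from Lemma \ref{cost}.
\end{proof}

For $\Lin_n$ we can do exponentially better than Theorem \ref{finite}, by reducing to polynomially many trials. We use the following result, in which ties may be broken arbitrarily.

\begin{lem}[{\cite[Theorem 2.2]{lps}}]\label{lpslem}
There is a deterministic learner for $\Lin_n$ with directional feedback whose $1$-error is $O(n\log n)$ for every number of trials.
\end{lem}

We may assume that this learner's guesses lie in $[-1,1]$, since the feedback to any other guess is known in advance.

\begin{thm}\label{linp}
For $p>2$, we have $\dopt_p(\Lin_n,m)=O(\log\log m)$ and $\dopt_p(\Lin_n)=O(\log\log n)$.
\end{thm}

\begin{proof}
Take a uniformly random path in an $\eps$-tree of depth $r$ for $\Lin_n$, with nodes $(x_i,\tau_i)$, directions $\sigma_i$, and leaf $u$. Each node satisfies $\sigma_i(\langle u,x_i\rangle-\tau_i-\eps/2)\ge\eps/2$. Summing and taking expectations gives $r\eps/2\le\E\|\sum_i\sigma_ix_i\|\le\sqrt r$. This is the standard bound $\dim_\eps(\Lin_n)\le4\eps^{-2}$, and row (b) gives the first claim.

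For the second claim, let $n$ be large, and put $\kappa=n^{-4p}$ and $\delta=n^{-2}$. Call trial $t$ \emph{novel} if $x_t^\top G^{-1}x_t>\kappa$, where $G=I+\sum_ix_ix_i^\top$. Here and below, $i$ ranges over the earlier novel trials. After $r$ novel trials we have $(1+\kappa)^r\le\det G\le(1+r)^n$, so $r\le m_*=\lceil(4n/\kappa)\ln(4n/\kappa)\rceil$.

On the novel trials we run the learner from the first claim. Its expected $p$-error is $O(\log\log m_*)=O(\log\log n)$. By Markov's inequality, there is a number $Z=O(n^2\log\log n)$ such that its $p$-error is at most $Z$ with probability at least $1-n^{-2}$. Call this event $E$.

Let $u$ be the hidden vector, let $\eta_i=\hat y_i-\langle u,x_i\rangle$, and let $v=G^{-1}\sum_i\hat y_ix_i$. Then $v-u=G^{-1}(\sum_i\eta_ix_i-u)$. If $E$ holds and trial $t$ is not novel, the Cauchy--Schwarz and H\"older inequalities give
\[ |\langle v-u,x_t\rangle|\le\sqrt{\kappa\Big(1+\sum_i\eta_i^2\Big)}\le\sqrt\kappa\left(1+m_*^{1/2-1/p}Z^{1/p}\right)=O(\kappa^{1/p}n\log n), \]
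which is at most $\delta$ for large $n$. Let $c$ be the point of $[-1,1]$ nearest to $\langle v,x_t\rangle$.

On the trials that are not novel, we simulate the learner from Lemma \ref{lpslem}. When it proposes a guess $z$, we guess the point $\hat y_t$ of $[c-2\delta,c+2\delta]$ nearest to $z$. If $b_t(\hat y_t-z)\ge0$, then $b_t$ is also valid feedback for $z$ and our error is at most the error of $z$, so we pass $b_t$ to the simulation. Otherwise the label is at distance at least $2\delta$ from $c$, so $E$ has failed. In that case we use a fresh copy of the learner from Lemma \ref{lpslem} for all later trials.

On every run, the trials not handled by the first learner have total $1$-error $O(n^2)$, and each has error at most $2$. If $E$ holds, each has error at most $3\delta$. Their expected $p$-error is therefore $O(n^2\delta+n^2\cdot n^{-2})=O(1)$.
\end{proof}

This completes the proof of Theorem \ref{linear}.

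\section{Results for smooth functions}\label{s:smooth}

Fix $s$, $q$ and $n$ with $sq>n$. Constants in this section may depend on them. We use a theorem of Birman and Solomjak.

\begin{lem}[\cite{bs}]\label{bslem}
The class $\W_{s,q}([0,1]^n)$ is uniformly bounded, and $\log N_\eps(\W_{s,q}([0,1]^n))=O(\eps^{-n/s})$.
\end{lem}

On $\R^n$ the covering numbers are infinite at small scales, but the dimension is still polynomial.

\begin{lem}\label{sobdim}
We have $\dim_\eps(\W_{s,q}(\R^n))=O(\eps^{-q})$.
\end{lem}

\begin{proof}
Partition $\R^n$ into unit cubes $C$, and let $\|f\|_C$ be the Sobolev norm of $f$ on $C$. Members of the class satisfy $\sum_C\|f\|_C^q\le1$. Choose a constant $\kappa>0$ such that $\|f\|_C\le\kappa\eps$ implies $\sup_C|f|<\eps/2$.

Define a probability measure $\mu_C$ on functions on $C$ as follows. Give mass $3/4$ to the zero function. For each $i\ge1$, spread mass $2^{-i-2}$ uniformly over the centers of a smallest cover of $\{f:\|f\|_C\le2^i\kappa\eps\}$ by open balls of radius $\eps/2$. By Lemma \ref{bslem}, every $f$ with $\|f\|_C>\kappa\eps$ is at distance less than $\eps/2$ on $C$ from some $g$ with
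\[ \log\frac1{\mu_C(g)}=O\left((\|f\|_C/\eps)^{n/s}\right)=O\left((\|f\|_C/\eps)^q\right). \]

Walk down an $\eps$-tree, keeping a set of surviving functions for each cube. At a node $(x,\tau)$ with $x\in C$, compare the $\mu_C$-mass of the survivors with $g(x)<\tau+\eps/2$ to that of the survivors with $g(x)>\tau+\eps/2$. Keep only the lighter group, and go left or right accordingly. This at least halves the surviving mass for $C$.

Let $f$ be the leaf that we reach. Any $g$ at distance less than $\eps/2$ from $f$ on $C$ survives, so the path has at most $\log(1/\mu_C(g))$ nodes with inputs in $C$. If $\|f\|_C\le\kappa\eps$, then taking $g=0$ shows that there are no such nodes. Otherwise there are $O((\|f\|_C/\eps)^q)$ of them. Summing over $C$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
The statement for the cube follows from Lemma \ref{bslem}, inequality (\ref{dimcover}) and Theorem \ref{finite}.

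On $\R^n$, let $\varphi_1,\varphi_2,\ldots$ be disjointly supported translates of a nonnegative smooth bump function of Sobolev norm $1$. They form a triangular system, and $\sum_iu_i\varphi_i$ is in the class whenever $\sum_i|u_i|^q\le1$.

For $p>q$, the result follows from Theorem \ref{trilower}, Lemma \ref{sobdim} and row (b). For $p<q$, the upper bound follows from Lemma \ref{sobdim} and row (d). For the lower bound, the adversary chooses $u_1,\ldots,u_m$ independently and uniformly from $\{0,m^{-1/q}\}$ and presents the peak of each bump once.

For $p=q=2$, the class is the unit ball of a Hilbert space in which evaluation at a point is a linear functional of uniformly bounded norm. Corollary \ref{hilbert} gives the upper bound, and Theorem \ref{trilower} gives the lower bound.
\end{proof}

\section{Discussion and open problems}\label{s:open}

Our learners use one random bit per trial. The next proposition shows that rows (a) and (b) of Theorem \ref{general} are false without randomization.

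\begin{prop}\label{det}
For every large $m$, there is a class $\F$ of $[0,1]$-valued functions with $\dim_\eps(\F)\le8$ for all $\eps>0$, on which every deterministic learner has worst-case $p$-error $\Omega(\log m)$ in $m$ trials.
\end{prop}

\begin{proof}
Let $M$ be the largest integer with $M2^M\le m$, and let $r=2^M$. The inputs are the cells of an array with $M$ rows and $r$ columns. A \emph{word} marks one cell in each row with $0$ or $1$, and takes the value $1/2$ in all other cells. Let $\F$ consist of $r^3$ independent uniformly random words. The probability that two of them share $8$ marks is at most $r^6M^8r^{-8}$. The probability that some $0$-$1$ coloring of the array agrees with the marks of no word in $\F$ is at most $2^{Mr}(1-1/r)^{r^3}$. Both tend to $0$, so we can fix $\F$ for which neither event occurs.

At each node $(x,\tau)$ of an $\eps$-tree, either the left child forces $f(x)=0$ or the right child forces $f(x)=1$. Following such children for $8$ steps fixes marks in $8$ distinct cells, which leaves at most one word. Thus $\dim_\eps(\F)\le8$.

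The adversary presents each cell once. If the guess is at least $1/2$, it answers $-1$ and colors the cell $0$. Otherwise it answers $1$ and colors the cell $1$. Some word in $\F$ has marks that agree with this coloring. That word is consistent with every answer, and the learner errs by at least $1/2$ at each of its $M$ marks. Since the learner is deterministic, the word could have been fixed in advance.
\end{proof}

It remains open whether a deterministic learner can match Theorem \ref{linear}. Also, the algorithm in Section \ref{s:general} is not computationally efficient, and it would be interesting to attain the rate $\log\log n$ for $\Lin_n$ with $p>2$ in polynomial time.

Row (c) of Theorem \ref{general} is sharp for the worst class, but not for every class. Corollary \ref{hilbert} saves a factor of $\log m$ in Hilbert spaces. We expect the same saving in the case left open by Theorem \ref{smooth}.

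\begin{conj}
For all $q>1$ and $sq>n$, we have $\dopt_q(\W_{s,q}(\R^n),m)=\Theta(\log m/\log\log m)$.
\end{conj}

Finally, there is a gap between the two conditions in Theorem \ref{convex}. Theorem \ref{trilower} suggests that, for convex symmetric classes, the covering number in Theorem \ref{finite} could be replaced by the length of the longest triangular system of comparable height. Theorem \ref{linp} gives the bound that this would predict for $\Lin_n$.

\end{document}
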